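# Learning Mean-Field Equilibria from Rich Observations: An Emission-Free Representation Learning Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give FERN (Forecast Equilibria with Representation learNing), an algorithm that learns an $\epsilon$-Nash equilibrium of a mean-field game whose agents see rich observations of hidden states. It needs a class of decoders and a class of latent interactions, but no model of the observations. Its sample complexity scales as $\epsilon^{-2}$, is polynomial in the horizon and the numbers of latent states and actions, and is logarithmic in the class sizes and the Lipschitz constant of the interaction. No monotonicity, contraction or reachability is assumed. For observed states, we also determine the minimax sample complexity. With $S$ states, $A$ actions, horizon $H$ and model class $\Theta$, it is $SAH\log|\Theta|/\epsilon^2$, up to a factor $\log(SAH)$.

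## 1 Introduction

A mean-field game (MFG) describes a continuum of agents whose rewards and dynamics depend on the population's distribution (Huang et al., 2006; Lasry and Lions, 2007). Most guarantees for learning its equilibria assume contraction or monotonicity. Huang, Yardim and He (2024) and Huang, He and Krause (2024) removed these assumptions by using a class that contains the full transition kernel. If agents see images, this means a generative model of images. A single agent in a Block MDP needs only a class of decoders. To our knowledge, it has been open whether general mean-field equilibria can also be learned without modeling the observations.

There are two obstacles. First, a decoder cannot be learned once and then reused. States that are unreachable or indistinguishable under one population policy may be decisive under another. Second, the whole population executes the learned decoder, so decoding errors change the environment. An $L$-Lipschitz interaction can amplify them exponentially in the horizon.

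We build on the BRIEE algorithm of Zhang et al. (2022). It trains a one-hot representation against discriminators, and its analysis observes that ridge regression on such features defines a *non-negative, sub-stochastic* model. Errors can then be measured along the occupancies of that model, which removes the need for reachability. We apply this construction to a *forecast* of the data that a policy will produce. A fixed point of the forecast explores and best-responds at the same time.

| | Setting | Emission model | Episodes |
|---|---|---|---|
| Huang, He and Krause (2024) | MFG, full model class $\mathcal M$ | Needed | $\mathrm{poly}(H,d_{\rm PE},L_r,\log\lvert\mathcal M\rvert,1/\epsilon)$ |
| Zhang et al. (2022) | Block MDP, one agent | Not needed | $\mathrm{poly}(S,A,H)\log\lvert\Psi\rvert/\epsilon^4$ |
| **Theorem 1** | Block MFG | Not needed | $\mathrm{poly}(S,A,H)\log(\lvert\Psi\rvert\lvert\Theta\rvert(2+L))/\epsilon^2$ |
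| **Theorem 2** | MFG, observed states | n/a | $SAH\log\lvert\Theta\rvert/\epsilon^2$, tight |

*Table 1. Other logarithmic factors are omitted. $\Psi$ is the decoder class, $d_{\rm PE}$ is the partial model-based eluder dimension, and $L_r$ is the Lipschitz constant of the rewards.*

**Contributions.**

1. We give a polynomial sample complexity for general MFGs with an unknown decoder and arbitrary emissions.
2. We show that adversarial representation learning terminates even when both the data distribution and the dynamics react to the representation.
3. For observed states, we prove nearly matching upper and lower bounds. Learning an equilibrium is harder than single-agent learning by essentially a factor $\log|\Theta|$.

### 1.1 Related Work

**Learning in MFGs.** Guo et al. (2019) and Zaman et al. (2023) use contraction, and Perrin et al. (2020) use monotonicity. The closest work is Huang, He and Krause (2024), whose sampling model we adopt. They reduce equilibrium learning to logarithmically many single-agent model elimination problems. Theorem 2 shows that such a logarithmic overhead is necessary.

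Their bound is not polynomial in our setting, even if an emission class is supplied. Suppose decoder $i$ separates observation $i$ from all others. Then models $i$ and $|\Psi|$ can agree on observations $1,\dots,i-1$ and differ on $i$, so the eluder dimension can be at least $|\Psi|-1$.

**Block MDPs.** Du et al. (2019), Misra et al. (2020) and Mhammedi et al. (2023) study a fixed environment. Our discriminator objective comes from Modi et al. (2021) through BRIEE, whose analysis in the learned model builds on Uehara et al. (2021). Ni et al. (2023) extend BRIEE to finitely many players, where the transition kernel does not change with the policy.

**Other tools.** Reaching equilibria through fixed-point forecasts is an idea from calibration (Kakade and Foster, 2008; Foster and Hart, 2021). Our coverage condition is an optimal design condition (Kiefer and Wolfowitz, 1960), used for exploration by Li et al. (2024). The likelihood bounds are standard (Zhang, 2006; Foster et al., 2021). The lower bound uses a tree with waiting, as in Domingues et al. (2021).

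## 2 Preliminaries

There are $S$ latent states, $A$ actions, $H$ steps and an arbitrary measurable observation space $\mathcal X$. Rewards lie in $\{0,1\}$. Rewards in $[0,1]$ reduce to this case by randomized rounding.

**Definition (Block MFG).** A Block MFG consists of:

- an initial distribution $d_1\in\Delta([S])$;
- emissions $o_h(\cdot|z)\in\Delta(\mathcal X)$ and decoders $\psi_h^\star$ such that $\psi^\star_h(x)=z$ for $o_h(\cdot|z)$-almost every $x$;
- latent kernels $T_h^\star(r,z'|z,a,\nu)$, where $\nu\in\Delta([S]\times[A])$ is the population's state-action distribution.

A population policy $\pi=(\pi_h:\mathcal X\to\Delta([A]))_{h\le H}$ induces a flow, starting from $d_1^\pi=d_1$:
$$\nu_h^\pi(z,a)=d_h^\pi(z)\,\mathbb E_{x\sim o_h(\cdot|z)}\pi_h(a|x),\qquad d_{h+1}^\pi(z')=\sum_{z,a,r}\nu_h^\pi(z,a)T_h^\star(r,z'|z,a,\nu_h^\pi).$$
Freezing this flow in the kernels gives a Block MDP $M(\pi)$. Let $J(\pi';\pi)$ be the expectation of $\frac1H\sum_h r_h$ when $\pi'$ is run in $M(\pi)$. The policy $\pi$ is an **$\epsilon$-Nash equilibrium** if
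$$\mathrm{Gap}(\pi):=\max_{\pi'}J(\pi';\pi)-J(\pi;\pi)\le\epsilon .$$

In each episode, the learner chooses a population policy $\pi$ and a *probe* policy $\pi'$. It sees one trajectory $(x_h,a_h,r_h)_{h\le H}$ of $\pi'$ in $M(\pi)$. It sees neither the latent states nor the flow.

**Function approximation.** The learner knows a finite class $\Psi$ of maps $\mathcal X\to[S]$ that contains every $\psi_h^\star$. It also knows a finite class $\Theta\ni T^\star$ whose members satisfy
$$\|T_h(\cdot|z,a,\nu)-T_h(\cdot|z,a,\nu')\|_1\le L\|\nu-\nu'\|_1 .$$
The emissions and $d_1$ are unknown and unrestricted.

**Notation.** The Hellinger distance is given by $D^2(P,F)=\sum_\tau(\sqrt{P(\tau)}-\sqrt{F(\tau)})^2$. It satisfies $\frac12\|P-F\|_1\le D$ and $D^2\le\|P-F\|_1$. We set $z_{H+1}=1$ and let $x_{H+1}$ be a dummy observation that every decoder maps to $1$. The letter $c$ denotes absolute constants.

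## 3 Our Algorithm

**Algorithm Overview.** FERN freezes decoders $\phi=(\phi_h)$ and searches for an equilibrium among policies that use only the *labels* $y_h=\phi_h(x_h)$. It then tests $\phi$ on the data that this candidate produces. If the test fails, those data constrain all later decoders.

A label policy is $p=(p_h:[S]\to\Delta([A]))_h$, and it is executed as $p\circ\phi$. Suppose the population plays $p\circ\phi$ and the probe plays $q\circ\phi$. Let $P_\star^{p,q}$ be the law of the label trajectory $\tau=(y_h,a_h,r_h)_h$. This law depends on the emissions only through the *confusion matrices*
$$C_h(y|z)=o_h(\{x:\phi_h(x)=y\}\mid z).$$
We treat these matrices as parameters, so decoding errors are modeled exactly.

Every triple $\xi=(T,d_1,C)$ defines a law $P_\xi^{p,q}$ that is continuous in $(p,q)$. Let $\Xi$ consist of all triples with $T\in\Theta$ and with all entries of $d_1$ and $C$ multiples of $1/\lceil S/\kappa\rceil$. The mesh $\kappa$ will be exponentially small. This is affordable because
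$$\log|\Xi|\le\log|\Theta|+2S^2H\log(2+S/\kappa).\tag{1}$$

**The Forecast Model.** Given weights $w\in\Delta(\Xi)$ and a pair $(p,q)$, the *forecast* is $F=\sum_\xi w(\xi)P_\xi^{p,q}$. Write $F_h$ for its marginals on $(y_h,a_h,r_h,y_{h+1})$ and on subsets of these variables. Define
$$\hat T_h(r,y'|y,a)=\frac{F_h(y,a,r,y')}{F_h(y,a)+\lambda},\qquad b_h(y,a)=\frac1{F_h(y,a)+\lambda}.\tag{2}$$
This is BRIEE's ridge model with forecast frequencies in place of counts.

Starting from $F_1(y)$, each label policy $\sigma$ has occupancies $\hat d_h^\sigma(y,a)\in[0,1]$ under $\hat T$. Its value for the rewards $r_h/H$ is $\hat J(\sigma)$. Call $(p,q)$ **consistent** with $w$ if, in the model built from its own forecast:

- $p$ is greedy for the optimal $Q$-function of the rewards $r_h/H$;
- $q$ is greedy for the optimal $Q$-function of the rewards $b_h$.

Greedy policies may randomize among ties. Lemma 4 shows that a consistent pair exists.

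**Representation Learning.** A discriminator $f\in\Psi$ assigns to a transition $(x,a,r,x')$ the one-hot target $Y_f=e_{(r,f(x'))}\in\mathbb R^{2S}$. For a dataset $\mathcal D$ and $\psi\in\Psi$, let
$$\mathcal L_{\mathcal D}(\psi,f)=\min_{v:[S]\times[A]\to\Delta([2S])}\hat{\mathbb E}_{\mathcal D}\|v(\psi(x),a)-Y_f\|_2^2,$$
$$\mathcal E_{\mathcal D}(\psi)=\max_{f\in\Psi}\Big[\mathcal L_{\mathcal D}(\psi,f)-\min_{\tilde\psi\in\Psi}\mathcal L_{\mathcal D}(\tilde\psi,f)\Big].$$

> **Algorithm 1: FERN.** For $k=1,\dots,K$:
> 1. For each $h$, choose $\phi_h^k\in\arg\min_{\psi\in\Psi}\max_{j<k}\mathcal E_{\mathcal D_h^j}(\psi)$. The choice is arbitrary when $k=1$.
> 2. Set $(p^k,q^k)=\mathrm{Forecast}(\phi^k)$ and $\pi^k=p^k\circ\phi^k$.
> 3. For each $h$, run $m$ episodes with population policy $\pi^k$. The probe follows $q^k\circ\phi^k$ before step $h$ and acts uniformly at step $h$. Store the step-$h$ transitions in $\mathcal D_h^k$.
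> 4. If $\mathcal E_{\mathcal D_h^k}(\phi_h^k)\le20S^2\zeta$ for every $h$, return $\pi^k$.

> **Algorithm 2: Forecast$(\phi)$.**
> 1. Let $w^1$ be uniform on $\Xi$.
> 2. For $t=1,\dots,n$, find $(p_t,q_t)$ consistent with $w^t$, and call its forecast $F^t$. Run one episode, observe $\tau_t$, and set $w^{t+1}(\xi)\propto w^t(\xi)P_\xi^{p_t,q_t}(\tau_t)$. Keep $w^t$ if all these products vanish.
> 3. Draw $R$ independent uniform indices $t\in[n]$. For each, run $n$ new episodes with $(p_t,q_t)$, compute their maximum likelihood estimate $\hat\xi\in\Xi$, and record the score $D(F^t,P_{\hat\xi}^{p_t,q_t})$.
> 4. Return the pair with the smallest score.

**Extensions and Computation.** The proof only needs a member of $\Theta$ that is uniformly within $\kappa$ of $T^\star$ (Lemma 7). Parametric families can therefore be replaced by grids. For example, all pairwise interactions
$$T_h(\cdot|z,a,\nu)=\sum_{\tilde z,\tilde a}\nu(\tilde z,\tilde a)\,k_h(\cdot|z,a,\tilde z,\tilde a)$$
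are covered with $L=1$ and $\log|\Theta|=\tilde O(S^3A^2H^2)$. For these games, the decoder class is the only further knowledge required.

Our guarantees are statistical. Computing an equilibrium is PPAD-hard even for a known MFG (Yardim et al., 2024).

## 4 Analysis

Set
$$\lambda=\frac{\epsilon}{6SAH},\quad \zeta=\frac{\epsilon^2}{10^5S^4A^2H^2},\quad K=HS^2\Big\lceil2+\log_2\frac1\zeta\Big\rceil^2,\quad \delta_0=\Big(\frac{\delta}{10KH}\Big)^2,$$
$$R=\Big\lceil\log_2\frac1{\delta_0}\Big\rceil,\qquad \kappa=\frac{\delta_0}{3H(1+L)^Hn(R+1)}.$$
For a large enough $c$, let $m$ and $n$ be the smallest positive integers with
$$m\ge \frac{c\,(S^2A\log(3m)+\log(|\Psi|/\delta_0))}{\zeta},\qquad n\ge\frac{c\,SAH\log(|\Xi|/\delta_0)}{\epsilon^2}.$$

**Theorem 1 (PAC bound of FERN).** *For every Block MFG as in Section 2 and all $\epsilon,\delta\in(0,1)$, FERN returns an $\epsilon$-Nash equilibrium with probability at least $1-\delta$. The number of episodes is*
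$$\tilde O\left(\frac{S^6A^2H^4\big(S^2A+\log|\Psi|\big)+S^3AH^2\big(\log|\Theta|+S^2H^2\log(2+L)\big)}{\epsilon^2}\right).$$

Here $\tilde O$ hides polylogarithms of $1/\delta$ and of the displayed expression. The output is a single Markov policy, and deviations may use the full observation.

When states are observed, Algorithm 2 alone is nearly minimax optimal.

**Theorem 2 (Observed states).** *Suppose $x_h=z_h$ and $d_1$ is known.*

*(a) Let $\Theta\ni T^\star$ be any finite class of kernels that are continuous in $\nu$. With probability at least $1-\delta$, Algorithm 2 finds an $\epsilon$-Nash equilibrium in*
$$O\big(SAH\log(2|\Theta|/\delta)\log(2/\delta)/\epsilon^2\big)$$
*episodes.*

*(b) Let $S\ge8$, $A\ge2$, $H\ge4\log_2S$ even, $\epsilon\le1/128$, and let $B$ be a positive integer. There is a class of at most $(SAH)^B$ Lipschitz kernels on which every algorithm needs $\Omega(SAHB/\epsilon^2)$ episodes to succeed with probability $3/4$.*

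Part (b) also shows that some knowledge of the interaction is necessary, since no bound in terms of $S,A,H,\epsilon$ alone is possible.

### 4.1 The Representation Learning Guarantee

Fix a round $k$ and a step $h$. Let $t_f(z,a)=\mathbb E[Y_f\mid z_h=z,a_h=a]$ in $M(\pi^k)$. With expectation under the law that generates $\mathcal D_h^k$, define
$$\mathrm{err}_h^k(\psi)=\max_{f\in\Psi}\min_v\mathbb E\|v(\psi(x),a)-t_f(z,a)\|_2^2 .$$

**Lemma 3 (Termination).** *With probability at least $1-KH\delta_0$, Algorithm 1 returns in some round $k\le K$, and $\mathrm{err}_h^k(\phi_h^k)\le42S^2\zeta$ for every $h$ in that round.*

The elliptical potential in BRIEE's representation learning oracle works with one fixed distribution and one fixed kernel. Both change here. We instead split the error over pairs of latent states and show that each pair can cause only $O(\log^2(1/\zeta))$ failures at each step.

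### 4.2 Proof Sketch

Three more lemmas complete the argument. The first says that the probe covers every label policy in the forecast model.

**Lemma 4 (Consistency and coverage).** *Every $w\in\Delta(\Xi)$ has a consistent pair. In the model of any such pair, every label policy $\sigma$ satisfies*
$$\sum_{h,y,a}\frac{\hat d_h^\sigma(y,a)}{F_h(y,a)+\lambda}\le SAH .$$

The second says that the selected forecast is accurate, whether or not $\phi$ is a good decoder.

**Lemma 5 (Forecast accuracy).** *Suppose some $\xi^\circ\in\Xi$ satisfies $\|P_{\xi^\circ}^{p,q}-P_\star^{p,q}\|_1\le\delta_0/(n(R+1))$ for all $p,q$. With probability at least $1-(R+3)\delta_0$, the pair returned by Algorithm 2 and its forecast satisfy*
$$D^2(F,P_\star^{p,q})\le40\log(|\Xi|/\delta_0)/n.$$

The third turns accuracy along the probe's trajectories into a guarantee against all deviations.

**Lemma 6 (Equilibrium certificate).** *Let $(p,q)$ be a consistent pair with forecast $F$. Put $\pi=p\circ\phi$, and let $\mathbb E_\star$ denote expectation for the probe $q\circ\phi$ in $M(\pi)$. Suppose $D^2(F,P_\star^{p,q})\le\gamma$. Suppose also that for every $\pi'$ and $h$ there is $U_h:[S]\times[A]\to[0,1]$ with*
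$$\mathbb E_\star\max_a\big(Q_h^{\pi'}(x_h,a)-U_h(y_h,a)\big)^2\le G,$$
*where $Q^{\pi'}$ is computed in $M(\pi)$. Then, with $\Gamma=SAH$,*
$$\mathrm{Gap}(\pi)\le2\lambda\Gamma+20\sqrt{\Gamma\gamma}+10\sqrt{\Gamma HG}.$$

Appendix A proves these three lemmas and the upper bounds. Appendix B proves Lemma 3, and Appendix C proves the lower bound.

## 5 Conclusion

Mean-field equilibria can be learned from rich observations without a model of those observations. For observed states, the minimax sample complexity at constant confidence is determined up to a factor $\log(SAH)$.

We do not claim that the powers of $S$, $A$ and $H$ in Theorem 1 are tight. Our results concern the mean-field limit, and the population affects observations only through the latent state. Population-dependent emissions and general low-rank dynamics remain open.

## A Sample Complexity Analysis

**Proof of Lemma 4.** The forecast is continuous in $(p,q)$. Since $\lambda>0$, so are the quantities in (2) and both optimal $Q$-functions. Map $(p,q)$ to the set of pairs that are greedy for these two functions. This set is a nonempty product of faces of simplices, and the correspondence has a closed graph. Kakutani's theorem gives a consistent pair.

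Under every $P_\xi^{p,q}$, the action $a_h$ has law $q_h(\cdot|y_h)$ given $y_h$. Hence $F_h(y,a)=F_h(y)q_h(a|y)$. We claim that $\hat d_h^q(y,a)\le F_h(y,a)$. Equality holds at $h=1$. If the claim holds at $h$, then
$$\hat d_{h+1}^q(y')=\sum_{y,a,r}\frac{\hat d_h^q(y,a)}{F_h(y,a)+\lambda}F_h(y,a,r,y')\le F_{h+1}(y'),$$
and multiplying by $q_{h+1}(a'|y')$ proves it at $h+1$. Since $q$ is optimal for the rewards $b$,
$$\sum_{h,y,a}\hat d_h^\sigma b_h\le\sum_{h,y,a}\hat d_h^q b_h\le SAH.\qquad\blacksquare$$

**Proof of Lemma 5.** Algorithm 2 sees only $n(R+1)$ label trajectories. Its run can therefore be coupled with a run on $\xi^\circ$ so that the two agree except with probability $\delta_0$. We analyze the run on $\xi^\circ$. Write
$$P^t=P_{\xi^\circ}^{p_t,q_t},\qquad D_t=D(F^t,P^t),\qquad \gamma_0=2\log(|\Xi|/\delta_0)/n.$$

The weight updates telescope, giving $\prod_tF^t(\tau_t)\ge|\Xi|^{-1}\prod_tP^t(\tau_t)$. Given the past, $\sqrt{F^t(\tau_t)/P^t(\tau_t)}$ has mean $1-D_t^2/2>0$. Thus
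$$\prod_{t=1}^n\frac{\sqrt{F^t(\tau_t)/P^t(\tau_t)}}{1-D_t^2/2}$$
has mean one and is at least $|\Xi|^{-1/2}\exp(\sum_tD_t^2/2)$. By Markov's inequality, $\sum_tD_t^2\le n\gamma_0$ except with probability $\delta_0$. In that case at least half of the indices have $D_t^2\le2\gamma_0$. One of them is drawn except with probability $2^{-R}\le\delta_0$.

Fix a drawn index $t$. Markov's inequality for the square root of the likelihood ratio shows that $\xi$ has likelihood at least that of $\xi^\circ$ with probability at most $\exp(-nD^2(P_\xi^{p_t,q_t},P^t)/2)$. By a union bound, $D^2(P_{\hat\xi}^{p_t,q_t},P^t)\le\gamma_0$ except with probability $\delta_0$.

On these events, every score is within $\sqrt{\gamma_0}$ of the corresponding $D_t$. The selected index therefore has $D_t\le(2+\sqrt2)\sqrt{\gamma_0}$. Passing from $\xi^\circ$ to the true law adds at most $\sqrt{\gamma_0}$, and $(3+\sqrt2)^2\le20$. ∎

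**Proof of Lemma 6.** We may assume $\Gamma\gamma\le1$ and $4\sqrt{\Gamma HG}\le1$, since otherwise the bound exceeds one.

We treat two choices of $\pi'$ together. In each, $Q$ and $V$ are its value functions and $U$ is as in the hypothesis.

- If $\pi'$ is an optimal policy of $M(\pi)$, so that $V_h=\max_aQ_h$, let $\sigma$ be greedy for $U$.
- If $\pi'=\pi$, let $\sigma=p$.

Put
$$W_h(y)=\sum_a\sigma_h(a|y)U_h(y,a),\qquad g_h=\max_a|Q_h(x_h,a)-U_h(y_h,a)|,$$
with $W_{H+1}=g_{H+1}=0$. In both cases $|V_h(x_h)-W_h(y_h)|\le g_h\le1$. It follows that
$$\Big|J(\pi';\pi)-\sum_yF_1(y)W_1(y)\Big|\le\sqrt G+\sqrt\gamma.\tag{3}$$

*Step 1: telescoping in the forecast model.* Define
$$\omega_h(y,a)=\frac{\hat d_h^\sigma(y,a)}{F_h(y,a)+\lambda},\qquad Z=\sum_h\omega_h(y_h,a_h)\Big(U_h(y_h,a_h)-\frac{r_h}H-W_{h+1}(y_{h+1})\Big).$$
The occupancy recursion and (2) give
$$\begin{aligned}\sum_yF_1(y)W_1(y)-\hat J(\sigma)&=\sum_{h,y,a}\hat d_h^\sigma(y,a)\Big[U_h(y,a)-\sum_{r,y'}\hat T_h(r,y'|y,a)\Big(\frac rH+W_{h+1}(y')\Big)\Big]\\&=\lambda\sum_{h,y,a}\omega_h(y,a)U_h(y,a)+\mathbb E_FZ.\end{aligned}\tag{4}$$
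By Lemma 4, $\sum_{h,y,a}\omega_h(y,a)\le\Gamma$. So the first term lies in $[0,\lambda\Gamma]$, and $|Z|\le2\Gamma$.

*Step 2: second moments of the weights.* Abbreviate $\omega_h=\omega_h(y_h,a_h)$. Since $F_h(y,a)\omega_h(y,a)\le1$, we have $\mathbb E_F\sum_h\omega_h^2\le\Gamma$. Also $\sum_h\omega_h^2\le\Gamma^2$ on every trajectory. Lemma 8(a) gives
$$\mathbb E_\star\sum_h\omega_h^2\le2\Gamma+2\gamma\Gamma^2\le4\Gamma.$$

*Step 3: the true law.* Write $Z=Z_0+Z_1$, where
$$Z_0=\sum_h\omega_h\Big(Q_h(x_h,a_h)-\frac{r_h}H-V_{h+1}(x_{h+1})\Big).$$
By the Bellman equation, the summands are martingale differences bounded in absolute value by $\omega_h$. Hence $\mathbb E_\star Z_0=0$ and $\mathbb E_\star Z_0^2\le4\Gamma$.

Next, $|Z_1|\le\sum_h\omega_h(g_h+g_{h+1})\le2\Gamma$. Cauchy–Schwarz gives $\mathbb E_\star|Z_1|\le4\sqrt{\Gamma HG}\le1$, and so $\mathbb E_\star Z_1^2\le2\Gamma$. Therefore $\mathbb E_\star Z^2\le12\Gamma$. By Lemma 8(b),
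$$|\mathbb E_FZ|\le4\sqrt{\Gamma HG}+2\sqrt{12\Gamma\gamma}+2\Gamma\gamma\le4\sqrt{\Gamma HG}+9\sqrt{\Gamma\gamma}.$$

Combining this with (3) and (4),
$$|J(\pi';\pi)-\hat J(\sigma)|\le\lambda\Gamma+10\sqrt{\Gamma\gamma}+5\sqrt{\Gamma HG}.$$
Apply this to both choices of $\pi'$. Consistency gives $\hat J(\sigma)\le\hat J(p)$ for every $\sigma$, and the lemma follows. ∎

**Proof of Theorem 1.** By Lemma 7 and the choice of $\kappa$, Lemma 5 applies to every call of Algorithm 2, conditionally on the past. All its conclusions and that of Lemma 3 hold except with probability $K(R+3+H)\delta_0\le\delta$.

Consider the round $k$ in which FERN returns. For any $\pi'$,
$$Q_h^{\pi'}(x,a)=\big\langle t_{\psi_{h+1}^\star}(\psi_h^\star(x),a),\,u\big\rangle,\qquad u(r,z')=\frac rH+\mathbb E_{x'\sim o_{h+1}(\cdot|z')}V_{h+1}^{\pi'}(x')\in[0,1].$$
At $h=H$, any discriminator can serve as $\psi^\star_{H+1}$. Let $v$ minimize the population loss for $\phi_h^k$ and this discriminator, and put $U_h(y,a)=\langle v(y,a),u\rangle\in[0,1]$.

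We have $\|u\|_2^2\le2S$, and the action in $\mathcal D_h^k$ is uniform. Bounding the maximum over actions by their sum, Lemma 6 applies with
$$G=2SA\max_h\mathrm{err}_h^k(\phi_h^k)\le84S^3A\zeta,\qquad \gamma=40\log(|\Xi|/\delta_0)/n .$$
Each of the three terms in its bound is at most $\epsilon/3$.

The number of episodes is at most $K((R+1)n+Hm)$. Here $K=\tilde O(S^2H)$ and $m=\tilde O(S^4A^2H^2(S^2A+\log|\Psi|)/\epsilon^2)$. By (1),
$$n=\tilde O\big(SAH(\log|\Theta|+S^2H^2\log(2+L))/\epsilon^2\big).$$
Substituting gives the stated bound. ∎

**Proof of Theorem 2(a).** Run Algorithm 2 with the identity decoder, $\Xi=\Theta$ and $\delta_0=(\delta/10)^2$, and output $p$. Lemma 4 uses only continuity. Lemma 5 applies with $\xi^\circ=T^\star$. Lemma 6 applies with $U=Q^{\pi'}$ and $G=0$. The cost is $(R+1)n$ episodes. ∎

## B Representation Learning Analysis

**Proof of Lemma 3.**

*Step 1: the empirical test.* We show that, except with probability $KH\delta_0$, for all $k,h$ and $\psi\in\Psi$,
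$$\tfrac12\mathrm{err}_h^k(\psi)-\zeta\le\mathcal E_{\mathcal D_h^k}(\psi)\le\tfrac32\mathrm{err}_h^k(\psi)+2\zeta.\tag{5}$$

Given the past, $\mathcal D_h^k$ is i.i.d. For fixed $(\psi,f,v)$, let
$$\ell=\|v(\psi(x),a)-Y_f\|_2^2-\|t_f(z,a)-Y_f\|_2^2=\langle v-t_f,\;v+t_f-2Y_f\rangle .$$
Then $|\ell|\le2$, $\mathbb E\ell=\mathbb E\|v-t_f\|_2^2$ and $\mathbb E\ell^2\le8\mathbb E\ell$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$|\hat{\mathbb E}\ell-\mathbb E\ell|\le\tfrac12\mathbb E\ell+11s/m.$$
Take a union bound over $\psi$, $f$ and a $1/m$-net for each value of $v$. There are at most $|\Psi|^2(3m)^{2S^2A}$ choices, and rounding changes $\ell$ by at most $3/m$. By the choice of $m$, except with probability $\delta_0$, we have $|\hat{\mathbb E}\ell-\mathbb E\ell|\le\frac12\mathbb E\ell+\zeta$ for all $(\psi,f,v)$.

Since $\psi_h^\star\in\Psi$, the minimum of $\hat{\mathbb E}\ell$ over decoders and $v$ lies in $[-\zeta,0]$. Subtracting it from $\min_v\hat{\mathbb E}\ell$ and maximizing over $f$ proves (5).

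We have $\mathrm{err}_h^j(\psi_h^\star)=0$. So (5) and the choice of $\phi_h^k$ give
$$\mathrm{err}_h^j(\phi_h^k)\le6\zeta\qquad\text{for all }j<k.\tag{6}$$

*Step 2: reduction to pairs of states.* Fix $h$ and $\psi$, and let $C$ be the confusion matrix of $\psi$. It is the same in every round, because the emissions are fixed. Let $\mu^k$ be the law of the latent state in $\mathcal D_h^k$. For the targets of round $k$, write
$$\|t\|^2=\frac1A\sum_a\|t(a)\|_2^2,\qquad \Delta^k_{zz'}=\max_f\|t_f(z,\cdot)-t_f(z',\cdot)\|^2\le2.$$
For $z<z'$, define
$$\alpha^k_{zz'}=\mu^k(z)\Delta^k_{zz'},\qquad \beta^k_{zz'}=\mu^k(z')\Delta^k_{zz'},$$
$$\Omega^k_{zz'}(\psi)=\sum_y\min\big\{\alpha^k_{zz'}C(y|z),\ \beta^k_{zz'}C(y|z')\big\}.$$
We claim that
$$\tfrac12\max_{z<z'}\Omega^k_{zz'}(\psi)\le\mathrm{err}_h^k(\psi)\le\sum_{z<z'}\Omega^k_{zz'}(\psi).\tag{7}$$

The loss of $v$ against $f$ is $\sum_{y,z}\mu^k(z)C(y|z)\|v(y,\cdot)-t_f(z,\cdot)\|^2$. For the lower bound, choose $f$ attaining $\Delta^k_{zz'}$, keep only the terms for $z$ and $z'$, and use
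$$s\|v-t\|^2+s'\|v-t'\|^2\ge\tfrac12\min(s,s')\|t-t'\|^2.$$
For the upper bound, let $z_y$ maximize $\mu^k(z)C(y|z)$ and choose $v(y,\cdot)=t_f(z_y,\cdot)$. Every other state $z$ then contributes at most the $y$-th term of $\Omega^k$ for the pair $\{z,z_y\}$.

*Step 3: counting rounds.* Partition $(0,2]$ into the intervals $(2^{i-1},2^i]$. Call round $k$ *new* if, for some $h$ and some $z<z'$:

- both $\alpha^k_{zz'}$ and $\beta^k_{zz'}$ exceed $\zeta$; and
- their pair of intervals has not occurred for this $(h,z,z')$ in an earlier round.

There are at most $H\binom S2(2+\log_2(1/\zeta))^2<K$ new rounds.

Consider a round $k$ that is not new, and fix $(h,z,z')$. If one of the two numbers is at most $\zeta$, then $\Omega^k_{zz'}(\phi_h^k)\le\zeta$. Otherwise some $j<k$ has $\alpha^k_{zz'}\le2\alpha^j_{zz'}$ and $\beta^k_{zz'}\le2\beta^j_{zz'}$. Then (6) and (7) give
$$\Omega^k_{zz'}(\phi_h^k)\le2\Omega^j_{zz'}(\phi_h^k)\le24\zeta.$$
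Summing over pairs, $\mathrm{err}_h^k(\phi_h^k)\le12S^2\zeta$. By (5), the test passes.

So FERN returns within $K$ rounds. Whenever it returns, (5) gives $\mathrm{err}_h^k(\phi_h^k)\le2(20S^2\zeta+\zeta)\le42S^2\zeta$. ∎

## C Lower Bound

**Proof of Theorem 2(b).** The construction forces the learner to solve $B$ bandit problems. Each reveals one digit of the equilibrium.

*The dynamics.* Let $S'$ be the largest power of two that is at most $S-4$. In the first $\log_2S'$ steps, an agent deterministically chooses a leaf of a binary tree. Its first choice is its *branch*, $0$ or $1$, and every later state records the branch.

At a leaf, during steps $h\le H/2$, one action waits. Any other action $a$ pulls the *arm* $(h,\text{leaf},a)$. A pull leads to the branch's absorbing good state with probability $\frac12$ plus the arm's *height*. Otherwise it leads to the branch's absorbing bad state. Good states pay $1$ at each step after $H/2$, and all other rewards are zero.

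Each branch has
$$N=\tfrac12S'(A-1)(H/2-\log_2S')$$
arms, indexed by $[N]$. We have $6\le N\le SAH$ and $N=\Omega(SAH)$. The heights depend on the population mass $u$ in branch $1$, which is a linear function of $\nu_h$.

*The class.* Models are indexed by $(\ell_1,\dots,\ell_B)\in[N]^B$. Put $I_0=[\frac14,\frac34]$, $J_0=[0,1]$ and $\chi_0\equiv1$. For $i\ge1$, split $I_{i-1}$ into $N$ equal open cells. Let $J_i$ be cell number $\ell_i$, and let $I_i$ be its closed middle third. Let $\chi_i$ equal $1$ on $I_i$, vanish outside $J_i$, and interpolate linearly.

Let $\eta=32\epsilon\le\frac14$. *Level $i$* adds height $\eta(\chi_{i-1}(u)-\chi_i(u))\ge0$ to arm $\ell_i$. It does so in branch $1$ if $u$ is to the left of $I_i$, and in branch $0$ if $u$ is to the right. This height vanishes on $I_i$, so the kernels are Lipschitz. The total height is at most $\eta$.

*Every $\epsilon$-Nash equilibrium has $u\in J_B$.* Suppose $u\in J_{i-1}\setminus J_i$. Only levels $i-1$ and $i$ can be active. Their heights sum to $\eta$ and lie in the same branch, so some arm has value at least $\frac14+\frac\eta4$. The other branch holds at least a quarter of the population, and its agents receive at most $\frac14$. Hence $\mathrm{Gap}\ge\eta/16>\epsilon$.

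*Each level is costly.* Draw the model uniformly and let $n_0=\lfloor N/(96\eta^2)\rfloor\ge1$. After the algorithm ends, append $n_0$ episodes in which the population plays its output.

Fix $i$ and condition on $\ell_1,\dots,\ell_{i-1}$. Stop the process after its $n_0$-th episode with $u\in J_{i-1}$, or at its end if there is no such episode. Let $E_\ell$ be the event that more than $n_0/2$ of these episodes have $u$ in cell $\ell$ of $I_{i-1}$. The events $E_\ell$ are disjoint.

Compare the true model with a reference model in which levels $i,\dots,B$ are deleted. The reference does not depend on $\ell_i,\dots,\ell_B$. The two models differ in an episode only if $u\in J_{i-1}$ and, in addition, either $u\in J_i$ or the probe pulls an arm with index $\ell_i$. Under the reference, the expected number of such episodes, averaged over $\ell_i$, is at most $2n_0/N$.

Each such episode contains at most one differing Bernoulli draw. Its two means lie in $[\frac12,\frac34]$ and differ by at most $\eta$, so its KL divergence is at most $6\eta^2$. By the chain rule, the average KL divergence from the stopped reference process to the stopped true process is at most $12\eta^2n_0/N\le\frac18$. Pinsker's and Jensen's inequalities give
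$$\Pr(E_{\ell_i})\le\frac1N+\frac14\le\frac5{12}.$$

With probability at least $\frac34-\frac5{12}=\frac13$, the algorithm succeeds and $E_{\ell_i}$ fails. On this event the appended episodes have $u\in J_B$, so there are at least $n_0$ episodes with $u\in J_{i-1}$. At least $n_0/2$ of them have $u\in J_{i-1}\setminus J_i$, and none of those was appended.

The sets $J_{i-1}\setminus J_i$ are disjoint. Summing over $i$, the expected number of episodes is at least $Bn_0/6=\Omega(SAHB/\epsilon^2)$. ∎

## D Auxiliary Lemmas

**Lemma 7 (Discretization).** *Suppose some $T\in\Theta$ satisfies $\|T_h(\cdot|z,a,\nu)-T_h^\star(\cdot|z,a,\nu)\|_1\le\kappa$ for all arguments. For every $\phi$ there is $\xi^\circ\in\Xi$ such that, for all $p,q$,*
$$\|P_{\xi^\circ}^{p,q}-P_\star^{p,q}\|_1\le3H\kappa(1+L)^H.$$

*Proof.* Use $T$, and round $d_1$ and each row of the true confusion matrices to the grid. Each rounding has $\ell_1$ error at most $\kappa$. Let $e_h$ be the $\ell_1$ distance between the two state-action flows of $p$ at step $h$. Then $e_1\le2\kappa$ and $e_{h+1}\le(1+L)e_h+2\kappa$, so $e_h\le2H\kappa(1+L)^{h-1}$.

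The distance between the two laws of the probe is at most the sum of the worst-case distances between their successive conditional laws. This sum is at most
$$\kappa+\sum_{h=1}^H(2\kappa+Le_h)\le\kappa+2H\kappa(1+L)^H.\qquad\blacksquare$$

**Lemma 8 (Change of measure).** *Let $P$ and $F$ be distributions on a finite set with $D^2(P,F)\le\gamma$.*

*(a) If $Y\ge0$, then $\mathbb E_PY\le2\mathbb E_FY+2\gamma\|Y\|_\infty$.*

*(b) For every $Z$, $|\mathbb E_FZ-\mathbb E_PZ|\le2\sqrt{\gamma\,\mathbb E_PZ^2}+\gamma\|Z\|_\infty$.*

*Proof.* Part (a) follows from $P\le2F+2(\sqrt P-\sqrt F)^2$. For (b), write $F-P=2\sqrt P(\sqrt F-\sqrt P)+(\sqrt F-\sqrt P)^2$ and apply Cauchy–Schwarz to the first term. ∎
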